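# Stochastic Gradient Descent with Constant Step Size at Singular Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model fits its data exactly, the variance of stochastic gradient descent (SGD) is bounded by a multiple of the loss, and the method can converge with a constant step size. Existing proofs need a Polyak–Łojasiewicz inequality, a form of convexity, or a strong growth condition, all of which can fail at singular minima. We show that none is needed for subanalytic losses, including those of analytic and ReLU networks. For every step size below the classical threshold $2/L$, SGD started near an interpolating point converges, in any order of the samples, and its losses asymptotically obey the sharp bound of linear least squares. If the loss-proportional noise has full support, then almost surely the iterates converge to a global minimizer or tend to infinity. The proofs rest on one potential that is decreased by the gradient step of every sample. It also gives local convergence of Polyak steps, and of successive projections onto any number of subanalytic sets, without transversality.

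## 1 Introduction

Stochastic gradient descent is the standard method for training large models. Its classical theory sends the step size to zero in order to average out the noise. Models that interpolate their data behave differently: the noise shrinks with the loss, and a fixed step size can suffice [1, 2]. Wojtowytsch [3] calls this noise of machine learning type. A variance that depends on the objective value is also used deliberately in global optimization, because it stays large at spurious minima and becomes small at global ones [4, 5].

We consider a loss $f\ge0$ with minimum $0$, a filtration $(\mathcal F_k)$, and the adapted iteration

$$x_{k+1}=x_k-\eta G_k,\qquad \mathbb E[G_k\mid\mathcal F_k]=\nabla f(x_k),\qquad \mathbb E[|G_k|^2\mid\mathcal F_k]\le 2Lf(x_k).\tag{1.1}$$

The main example is $f=\frac1m\sum_i f_i$ with $G_k=\nabla f_{i_k}(x_k)$, where the sample losses $f_i\ge0$ are $L$-smooth and have a common zero.

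Convergence to zero loss is known under convexity [1, 2], quasar-convexity [6], and global or local Polyak–Łojasiewicz (PL) inequalities $|\nabla f|^2\ge cf$ [3, 7, 8]. The strong growth condition $\mathbb E|G_k|^2\le C|\nabla f|^2$ makes SGD a descent method in expectation for small $\eta$ [2]. Stability has been characterized at regular points of the interpolation manifold [9]. The global convergence theorem of [3] allows spurious local minima, but assumes PL where the loss is small.

For $C^2$ functions, PL forces the minimizers to form a manifold with nondegenerate normal Hessian [10]. Many learning problems are singular instead [11], including overparameterized student networks [12] and overparameterized matrix sensing [13]. Two samples already show the difficulty:

$$f_1(s,t)=\tfrac12(t-s^2)^2,\qquad f_2(s,t)=\tfrac12(t-s^2-s^3)^2 .$$

On the curve $t=s^2+s^3/2$, the loss and the variance have order $s^6$, while $|\nabla f|^2$ has order $s^{10}$. So PL and strong growth fail. On the curve $t=3s^2/2$, we have $\langle x,\nabla f(x)\rangle\sim-s^4/4$, so even an exact gradient step moves away from the only minimizer.

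General analytic losses satisfy the Łojasiewicz inequality $|\nabla f|^2\ge cf^{2\theta}$ near a zero, which suffices for gradient descent [14]. For SGD, the descent lemma gives

$$\mathbb E[f(x_{k+1})\mid \mathcal F_k]\le f(x_k)-\eta|\nabla f(x_k)|^2+C\eta^2f(x_k).$$

When $\theta>1/2$, this guarantees progress only down to a loss of order $\eta^{1/(2\theta-1)}$. Accordingly, the convergence theorems for general analytic or tame losses use vanishing step sizes [15–17], or reach only a neighborhood of the critical set [18]. See [19] for recent rates under global gradient domination. To our knowledge, it has remained open, even for polynomial losses, whether SGD with a fixed step size converges to zero loss from near every interpolating point.

Our first result answers this question (Theorem 3.3). For every $\eta<2/L$ and every order of the samples, the iterates started near a common zero $x^*$ converge, and

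$$\sum_{k\ge0}f_{i_k}(x_k)\le(1+o(1))\,\frac{|x_0-x^*|^2}{2\eta(2-\eta L)}\qquad\text{as }x_0\to x^*.$$

The threshold and the constant are both sharp. The losses need not be differentiable, so backpropagation through ReLU networks is covered.

Our second result treats arbitrary noise satisfying (1.1). It gives local convergence, and almost sure global convergence for non-escaping trajectories when the noise has full support (Theorem 3.4). No PL inequality is assumed near the minimizers.

Both results follow from a substitute for the squared distance $|x-x^*|^2$, which we construct in Section 2. The construction borrows two ideas from the theory of Lipschitz stratifications [20–22]: extending a vector field one stratum at a time, and controlling logarithmic derivatives through the preparation theorem. Projections onto strata are also used in [23] for subgradient methods with vanishing steps. Here the field must be a gradient, and its action on each loss must have a prescribed positive leading term. Section 3 proves the convergence theorems, Section 4 treats Polyak steps and projections, and Section 5 concludes.

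## 2 Gradient Steps as Descent of a Common Potential

Throughout, *definable* means globally subanalytic. The facts we need about this class are collected in Appendix A.

A function on an open set $\mathcal U\subset\mathbb R^d$ is *tame* if it is locally Lipschitz and its restriction to every closed ball in $\mathcal U$ is definable. Real-analytic functions, locally Lipschitz semialgebraic functions, and their compositions are tame. This covers networks built from ReLU, max-pooling, tanh, GELU and softmax.

A *generalized gradient* of a tame function $f$ is a map $\partial f$ with nonempty set values and the following property. Every closed ball in $\mathcal U$ has a finite partition into definable $C^1$ manifolds, on each of which $f$ is $C^1$ and

$$\langle g,v\rangle=D_vf(x)\qquad\text{for all }g\in\partial f(x)\text{ and all tangent vectors }v\text{ at }x.\tag{2.1}$$

Examples are the gradient of a $C^1$ function, the Clarke subdifferential [24], and the output of backpropagation [25]. We use the convention $0\log(1/0)=0$.

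**Theorem 2.1.** *Let $f_1,\dots,f_m\ge0$ be tame near $z$, with generalized gradients $\partial f_i$, and let $\kappa>1$. There are $R,C>0$ and a continuous function $V:\mathbb R^d\to[0,\infty)$ that is $C^1$ on $B(z,R)$ and bounded away from zero outside every neighborhood of $z$. For all $x\in B(z,R)$, all $i$, all $g\in\partial f_i(x)$ and all $h\in\mathbb R^d$, it satisfies*

$$\Big|V(x)-\tfrac12|x-z|^2\log\tfrac1{|x-z|}\Big|\le C|x-z|^2,\tag{V1}$$

$$\Big|\langle\nabla V(x),g\rangle-f_i(x)\log\tfrac1{f_i(x)}\Big|\le Cf_i(x),\tag{V2}$$

$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+\omega(|h|^2),\qquad \omega(u)=u\Big(\tfrac\kappa4\log\big(1+\tfrac1u\big)+C\Big).\tag{V3}$$

Monomials explain the logarithms. The field with coordinates $x_j\log(1/|x_j|)$ is a gradient, and the derivative of $\varphi=\prod_j|x_j|^{q_j}$ along it is $\varphi\log(1/\varphi)$, whatever the exponents. The theorem extends this Euler identity to any finite family of tame functions.

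### 2.1 Euler vectors

For a scalar or vector $y$, and for $0<s\le6$, put

$$\Lambda(y)=y\log\frac1{|y|},\qquad \psi(y)=\frac{|y|^2}2\log\frac1{|y|}+\frac{|y|^2}4,\qquad \lambda(s)=\log\frac{20}s\ge1 .$$

Then $\nabla\psi=\Lambda$, and both $s\lambda(s)$ and $s\sqrt{\lambda(s)}$ are increasing. Since $|y_j|\log(|y|/|y_j|)\le|y|$,

$$\Lambda(y)=(\Lambda(y_1),\dots,\Lambda(y_d))+O(|y|).\tag{2.2}$$

We also have

$$|\Lambda(y+e)-\Lambda(y)|\le|e|\big(\lambda(|e|+|y|)+3\big)\qquad\text{for }|y|,|y+e|\le2.\tag{2.3}$$

To see this, integrate $\|D\Lambda(y+te)\|\le\lambda(|y+te|)$ over $t\in[0,1]$. If $|e|\le|y|/2$, then $|y+te|\ge(|e|+|y|)/3$. Otherwise $|y+te|\ge|t-t_0|(|e|+|y|)/3$ for some $t_0\in[0,1]$.

**Definition 2.2.** Let $\mathcal H$ be a finite family of definable functions on $\mathbb R^d$. A vector $v$ is *$(\mathcal H,C)$-Euler at $x$* if there is a curve $\gamma$ with $\gamma(0)=x$ and $\gamma'(0)=v$ such that, for every $\varphi\in\mathcal H$, the function $\varphi\circ\gamma$ is differentiable at $0$ and

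$$|(\varphi\circ\gamma)'(0)-\Lambda(\varphi(x))|\le C|\varphi(x)|.$$

We use three consequences of the definition.

- If $|\varphi(x)|$ is bounded, then so is $|(\varphi\circ\gamma)'(0)|$.
- If $\mathcal H$ contains the indicator of a set $A\ni x$, then $\gamma(t)\in A$ for small $t$. When $A$ is a $C^1$ manifold, $v$ is therefore tangent to $A$, and $(\varphi\circ\gamma)'(0)=D_v\varphi(x)$ for every $\varphi$ that is $C^1$ on $A$ near $x$.
- Call $\mathcal H$ *complete* if it contains the indicators of a partition of $\mathbb R^d$ into $C^1$ manifolds on which all its members are $C^1$. Then the $(\mathcal H,C)$-Euler vectors at a point form a convex set. By cell decomposition, every family is contained in a complete one.

**Lemma 2.3.** *For every finite family $\mathcal G$ of definable functions on $\mathbb R^n\times\mathbb R^p$, there is a finite definable family $\mathcal H$ on $\mathbb R^n$ with the following property. For each $C$ there is $C'$ such that, if $v$ is $(\mathcal H,C)$-Euler at $x$ and $y\in\mathbb R^p$, then some $(v,u)$ is $(\mathcal G,C')$-Euler at $(x,y)$.*

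In particular, taking $n=0$, Euler vectors exist at every point with a uniform constant.

*Proof.* By induction it suffices to treat $p=1$. Apply Theorem A.1 to $\mathcal G$. For each cell, put into $\mathcal H$ the indicator of its base and all the functions of $x$ that occur in that theorem, extended by zero. For a cell that is a graph $y=\theta(x)$, also include $\varphi(x,\theta(x))$ for $\varphi\in\mathcal G$.

Let $\gamma$ be a curve associated with $v$. It stays in the base of the cell containing $(x,y)$. If this cell is a graph, the curve $(\gamma,\theta\circ\gamma)$ works. Otherwise put $\zeta=y-\theta(x)\ne0$ and

$$y(t)=\theta(\gamma(t))+\zeta|\zeta|^{-t}.$$

The boundary functions of the cell are continuous along $\gamma$ at $0$, so $(\gamma(t),y(t))$ stays in the cell for small $t$.

Along this curve, the derivative of $\log|y-\theta|$ is $\log(1/|\zeta|)$. Hence every monomial $b=c(x)|y-\theta(x)|^q$ with $c\in\mathcal H$ satisfies $|b'(0)-\Lambda(b)|\le C|b|$. In particular, the bounded monomials $b_j$ in (A.1) have bounded derivatives, and so does the unit $U(b_1,\dots,b_N)$. This unit is bounded above and away from zero. For $\varphi=bU\in\mathcal G$ we obtain

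$$\varphi'(0)=\Lambda(b)U+O(|b|)=\Lambda(\varphi)+O(|\varphi|).$$

There are finitely many cells, so the constants are uniform. ∎

### 2.2 Construction of the potential

Write $B_r=B(0,r)$. We first make a gradient approximately Euler, with an error that vanishes on a prescribed set.

**Proposition 2.4.** *Let $X\subset\overline B_1$ be definable with $\dim X<d$, let $\mathcal H$ be a finite definable family, and let $\kappa>1$. There are a compact set $Y$ with $X\cup\{0\}\subset Y\subset\overline B_1$, a function $V\in C^1(B_2)\cap C^2(B_2\setminus Y)$, and a constant $C$ such that:*

**(P1)** *At every $x\in B_2$, some $(\mathcal H,C)$-Euler vector lies within $C\operatorname{dist}(x,Y)$ of $\nabla V(x)$.*

**(P2)** *For $x,x+h\in B_2$ with $h\neq0$,*
$$|\langle\nabla V(x+h)-\nabla V(x),h\rangle|\le\big(\kappa\,\lambda(|h|+\operatorname{dist}(x,Y))+C\big)|h|^2 .$$

*Proof.* We may assume that $\mathcal H$ is complete.

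If $X$ is empty, take $Y=\{0\}$ and $V=\psi$. Lemma 2.3 provides Euler vectors for $\mathcal H$ together with the coordinate functions. By (2.2) they equal $\Lambda(x)+O(|x|)$, which gives (P1). Inequality (2.3) gives (P2).

A nonempty $X$ of dimension $n$ is the union of finitely many $n$-dimensional *sheets*, which are smooth graphs of bounded slope, and a set of smaller dimension (Appendix A). We use induction on $n$ and, for fixed $n$, on the number of sheets. Write $X=S\cup X'$, where $S$ is a sheet and $X'$ has one sheet fewer.

**Step 1: the data for the induction.** Let $\sigma(x)=\operatorname{dist}(x,\overline S)$. Near points where the nearest point $\pi(x)\in\overline S$ is unique and depends on $x$ in a $C^2$ manner, put $M=D\pi$. Elsewhere put $M=0$. These functions are definable.

Since $\pi=\nabla(|x|^2-\sigma^2)/2$, both $M$ and $DM$ are symmetric in all their indices. For $a\in S$, the matrix $P_a=M(a)$ is the orthogonal projection onto $T_aS$. If $\pi(x)=a\in S$, the range of $M(x)$ lies in $T_aS$, so $M(x)=P_aM(x)=M(x)P_a$.

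Apply Lemma 2.3 to the following functions of $(a,x)\in\mathbb R^d\times\mathbb R^d$:

$$\varphi(x)\ \ (\varphi\in\mathcal H),\qquad\text{the entries of }M(x),\qquad\text{the coordinates of }x-a.$$

Let $\mathcal H_1$ be the resulting family of functions of $a$, together with the entries of $M$. Let $W$ be the set that Lemma A.3 gives for $S$ and $\mathcal H_1$.

Fix $\kappa_0\in(1,\kappa)$. Since $\dim W<n$, the induction hypothesis applies to $X'\cup W$, the constant $\kappa_0$, and the family

$$\mathcal H_0=\mathcal H\cup\mathcal H_1\cup\{\mathbf 1_S,\sigma\}.$$

It yields $Y_0$ and $V_0$. Put $\rho(x)=\operatorname{dist}(x,Y_0)$ and $Y=Y_0\cup\overline S$, so that $\operatorname{dist}(\cdot,Y)=\min(\rho,\sigma)$.

For a small $\varepsilon>0$, to be fixed last, consider the tube

$$\mathcal T=\{x:\sigma(x)<4\varepsilon\rho(x)\}\subset B_2 .$$

Below, $K$ denotes constants independent of $\varepsilon$, while $C$ and $O(\cdot)$ may depend on $\varepsilon$. None of them depends on the points considered.

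For $x\in\mathcal T$, write $a=\pi(x)$ and $y=x-a$. Then $\rho(x)/2\le\rho(a)\le2\rho(x)$, so $a\in S\setminus W$. By Lemma A.3, the bounds $\|M\|\le2$ and $\|DM\|\le K/\rho(x)$ hold on $B(a,5\varepsilon\rho(x))$. On $\mathcal T$ define

$$V_1(x)=V_0(a)+\psi(y),\qquad\text{so that}\qquad\nabla V_1(x)=M(x)\nabla V_0(a)+\Lambda(y).$$

**Step 2: the gradient of $V_1$ is almost Euler.** By (P1), there is an $(\mathcal H_0,C)$-Euler vector $v=\nabla V_0(a)+O(\rho)$ at $a$. It is tangent to $S$. Hence $w=P_a\nabla V_0(a)$ satisfies

$$w=v+O(\rho),\qquad w=\nabla V_0(a)+O(\rho).$$

Lemma A.3(i) gives $|D_{w-v}\varphi(a)|\le C|\varphi(a)|$ for $\varphi\in\mathcal H_1$. Therefore $w$ is itself $(\mathcal H_1,C)$-Euler at $a$.

By the choice of $\mathcal H_1$ and by (2.2), there is a vector $u$ that is Euler at $x$, both for $\mathcal H$ and for the entries of $M$, and satisfies

$$u=w+\Lambda(y)+O(|y|).\tag{2.4}$$

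Now differentiate the identity $M(\pi(x))(x-\pi(x))=0$, pair the result with $w$, and use the symmetry of $DM$. This gives

$$M(x)w-w=M(x)\,(D_wM)(a)\,y .$$

The entries of $M$ are bounded and belong to $\mathcal H_1$, so $(D_wM)(a)=O(1)$. Thus $M(x)\nabla V_0(a)=M(x)w=w+O(|y|)$. Comparing with (2.4),

$$\nabla V_1(x)=u+O(\sigma(x)).\tag{2.5}$$

We record one more consequence. We have $(D_uM)(x)=O(1)$ and $\nabla V_0(a)=u-\Lambda(y)+O(\rho)$. Since $|y|\le4\varepsilon\rho$,

$$\frac{|\Lambda(y)|}{\rho}+\big\|(D_{\nabla V_0(a)}M)(x)\big\|\le K\varepsilon\lambda(\rho)+C .\tag{2.6}$$

**Step 3: second differences of $V_1$.** Suppose that $\sigma(x)<3\varepsilon\rho(x)$ and $0<|h|\le\varepsilon\rho(x)/4$. Put $x'=x+h$ and $\rho=\rho(x)$. The segment $[x,x']$ lies in $\mathcal T$, and $\|M-P_a\|\le K\varepsilon$ along it. At a point of the segment with projection $b$, the symmetry of $DM$ gives

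$$\nabla^2(V_0\circ\pi)[h,h]=\nabla^2V_0(b)[Mh,Mh]+\langle(D_{\nabla V_0(b)}M)h,h\rangle .$$

Property (P2) implies $\|\nabla^2V_0(b)\|\le\kappa_0\lambda(\rho)+C$. Together with (2.6), this yields

$$|\nabla^2(V_0\circ\pi)[h,h]|\le\kappa_0\lambda(\rho)|P_ah|^2+(K\varepsilon\lambda(\rho)+C)|h|^2.\tag{2.7}$$

For the term $\psi(y)$, put $a'=\pi(x')$, $y'=x'-a'$ and $e=y'-y$. Then

$$h=e+(a'-a),\qquad |e|^2\le|h-P_ah|^2+K\varepsilon|h|^2 .$$

By (2.3) and the inequality $|e|^2\log^+(|h|/|e|)\le|h|^2$,

$$|\langle\Lambda(y')-\Lambda(y),e\rangle|\le\lambda(|h|+|y|)\,|e|^2+C|h|^2.\tag{2.8}$$

Taylor's formula shows that $a'-a$ is within $K|h|^2/\rho$ of $M(x)h$, which is orthogonal to $y$. In the same way, it is within $K|h|^2/\rho$ of $M(x')h$, which is orthogonal to $y'$. By (2.6),

$$|\langle\Lambda(y')-\Lambda(y),a'-a\rangle|\le(K\varepsilon\lambda(\rho)+C)|h|^2.\tag{2.9}$$

Integrate (2.7) along the segment and add (2.8) and (2.9). Since $\kappa_0>1$ and $|h|+|y|\le\rho$,

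$$|\langle\nabla V_1(x+h)-\nabla V_1(x),h\rangle|\le\big((\kappa_0+K\varepsilon)\lambda(|h|+\sigma(x))+C\big)|h|^2.\tag{2.10}$$

**Step 4: comparison of $V_1$ with $V_0$.** Let $x\in\mathcal T$ with $y\ne0$. At the points $a+ty$ with $0<t\le1$, we have $\sigma=t|y|$ and $\nabla\sigma=y/|y|$. Because $\sigma\in\mathcal H_0$, property (P1) gives

$$\langle\nabla V_0(a+ty),y/|y|\rangle=\Lambda(t|y|)+O(\rho).$$

Integrating, $V_0(x)=V_0(a)+\psi(y)+O(\rho^2)$. Hence $\Delta=V_1-V_0$ is $O(\rho^2)$ on $\mathcal T$.

If $\sigma(x)<3\varepsilon\rho(x)$, take $h$ in the direction of $\nabla\Delta(x)$, with $|h|=\varepsilon\rho/(4\sqrt{\lambda(\rho)})$. Integrating (P2) and (2.10) along $[x,x+h]$ gives

$$|\nabla\Delta(x)||h|\le|\Delta(x)|+|\Delta(x+h)|+C|h|^2\lambda(|h|)\le C\rho^2 .$$

Therefore

$$|\Delta|\le C\rho^2,\qquad|\nabla\Delta|\le C\rho\sqrt{\lambda(\rho)}\qquad\text{on }\{\sigma<3\varepsilon\rho\}.\tag{2.11}$$

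**Step 5: gluing.** A Whitney partition of unity gives a smooth function $\chi:\mathbb R^d\setminus Y_0\to[0,1]$ that equals $1$ on $\{\sigma\le\varepsilon\rho\}$, is supported in $\{\sigma<2\varepsilon\rho\}$, and satisfies $\|D^j\chi\|\le C\rho^{-j}$ for $j=1,2$. Put $V=V_0+\chi\Delta$ on $\mathcal T$, and $V=V_0$ elsewhere. By (2.11),

$$|V-V_0|\le C\rho^2,\qquad|\nabla V-\nabla V_0|\le C\rho\sqrt{\lambda(\rho)}.\tag{2.12}$$

So $V\in C^1(B_2)\cap C^2(B_2\setminus Y)$, and $\nabla V=\nabla V_0$ on $Y_0$.

We check (P1).

- Where $\sigma\ge2\varepsilon\rho$, which includes $Y_0$, it is inherited from $V_0$.
- Where $\rho>0$ and $\sigma\le\varepsilon\rho$, it is (2.5).
- In between, $\nabla V=\chi\nabla V_1+(1-\chi)\nabla V_0+O(\rho)$ and $\rho\le C\operatorname{dist}(\cdot,Y)$. The claim follows because the Euler vectors for $\mathcal H$ form a convex set.

For (P2), write $\lambda_*=\lambda(|h|+\operatorname{dist}(x,Y))$ and $\rho=\rho(x)$. There are three cases.

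- Suppose $|h|\ge\varepsilon\rho/4$. Then $\rho(x)$ and $\rho(x+h)$ are $O(|h|)$. Property (P2) for $V_0$ and (2.12) give the bound $(\kappa_0\lambda_*+C\sqrt{\lambda_*})|h|^2$.
- Suppose $|h|<\varepsilon\rho/4$ and $\sigma(x)\le\varepsilon\rho/2$. Then $\chi=1$ near $[x,x+h]$, and (2.10) applies.
- Suppose $|h|<\varepsilon\rho/4$ and $\sigma(x)>\varepsilon\rho/2$. Then $\sigma\ge\varepsilon\rho/4$ on the segment, and by (2.11),
 $$\nabla^2V=\chi\nabla^2V_1+(1-\chi)\nabla^2V_0+O\big(\sqrt{\lambda(\rho)}\big)$$
 along it. Letting the increment tend to zero in (2.10) and (P2) bounds both Hessians by $(\kappa_0+K\varepsilon)\lambda(\rho)+C$. Moreover $\lambda(\rho)\le\lambda_*+C$.

In every case, the left side of (P2) is at most $((\kappa_0+K\varepsilon)\lambda_*+C\sqrt{\lambda_*})|h|^2$. Choose $\varepsilon$ with $\kappa_0+(K+1)\varepsilon\le\kappa$, and use $C\sqrt{\lambda_*}\le\varepsilon\lambda_*+C^2/(4\varepsilon)$. This completes the induction. ∎

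*Proof of Theorem 2.1.* Take $z=0$. Restrict the $f_i$ to a small closed ball and extend them by zero. Let $\mathcal H$ consist of these functions, the function $|x|$, and the indicators of the manifolds in (2.1). Let $Z$ be the set given by Lemma A.2 for $\mathcal H$. Apply Proposition 2.4 with $X=(Z\cap\overline B_1)\cup\partial B_1$, and normalize $V(0)=0$.

For $x\in B_1$ we have $\operatorname{dist}(x,Y)\le\operatorname{dist}(x,Z)$. If $x\in Y$, then (P1) says that $\nabla V(x)$ is Euler. If $x\notin Y$, then Lemma A.2 shows that the error in (P1) changes the derivative of each $\varphi\in\mathcal H$ by $O(|\varphi(x)|)$. So $\nabla V$ is $(\mathcal H,C)$-Euler throughout $B_1$.

Together with (2.1), this gives (V2). Applied to the function $|x|$ and integrated along rays, it gives (V1). Integrating (P2) gives (V3) whenever $x+h\in B_2$.

It remains to extend $V$. By (V1), there is $R_1<1$ such that $V>0$ on $\overline B_{R_1}\setminus\{0\}$. Let $\mu$ be the minimum of $V$ on $\partial B_{R_1}$. Replace $V$ by $\min(V,\mu)$ on $\overline B_{R_1}$ and by $\mu$ outside. Take $R\le R_1/2$ so small that $V<\mu$ on $B_R$ and that $B_R$ lies in the ball chosen at the start. For $x\in B_R$, inequality (V3) persists if $|x+h|\le R_1$. Otherwise $|h|\ge R_1/2$, and (V3) holds after enlarging $C$. ∎

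## 3 Convergence with a Constant Step Size

The first-order term in (V2) and the second-order term in (V3) carry the same logarithm. Comparing their coefficients gives the threshold $2/L$.

**Lemma 3.1.** *Let $z$ be a common zero of tame functions $f_i\ge0$. Let $0<\eta<2/L$ and $0<b<\eta(1-\eta L/2)$. Then $V$ and $R$ in Theorem 2.1 can be chosen so that $f_i\le1/e$ on $B(z,R)$ and*

$$\mathbb E\,V(x-\eta G)\le V(x)-b\,f_i(x)\log\frac1{f_i(x)}\tag{3.1}$$

*whenever $x\in B(z,R)$ and $G$ is a random vector with $\mathbb EG\in\partial f_i(x)$ and $\mathbb E|G|^2\le2Lf_i(x)$.*

*Proof.* Choose $\kappa>1$ with $b<\eta(1-\kappa\eta L/2)$. The function $\omega$ is concave and increasing. By (V2), (V3) and Jensen's inequality, wherever $f_i(x)\le1$ we have

$$\begin{aligned}\mathbb E\,V(x-\eta G)-V(x)&\le-\eta f_i\log\frac1{f_i}+C\eta f_i+\omega(2L\eta^2f_i)\\&\le-\eta\Big(1-\frac{\kappa\eta L}2\Big)f_i\log\frac1{f_i}+C'f_i .\end{aligned}$$

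Since $f_i(x)\to0$ as $x\to z$, the last term is absorbed by decreasing $R$. ∎

### 3.1 Convergence for any order of the samples

Consider a method that takes, at time $k$, a step associated with an index $i_k$. Call $z$ *stable* if, for every $\varepsilon>0$, there is $r>0$ with the following property: every finite run that starts in $B(z,r)$ and uses only indices with $f_i(z)=0$ stays in $B(z,\varepsilon)$. The next lemma adapts the usual argument for Fejér monotone sequences [26].

**Lemma 3.2.** *Suppose that the $f_i$ are continuous and that every point of $\mathcal U$ is stable. If a run stays in a compact subset of $\mathcal U$ and $f_{i_k}(x_k)\to0$, then it converges. Its limit is a zero of every $f_i$ that is used infinitely often.*

*Proof.* Let $z$ be an accumulation point. For small $\varepsilon$, the functions with $f_i(z)>0$ are bounded away from zero on $B(z,\varepsilon)$. Hence, for large $k$, the condition $x_k\in B(z,\varepsilon)$ forces $f_{i_k}(z)=0$. The run enters $B(z,r)$ at some such time, and by induction it then stays in $B(z,\varepsilon)$. Since $\varepsilon$ is arbitrary, $x_k\to z$. The last claim follows by continuity. ∎

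**Theorem 3.3.** *Let $f_1,\dots,f_m\ge0$ be tame on $\mathcal U$, with a common zero $x^*$, and assume that*

$$|g|^2\le2Lf_i(x)\qquad\text{for all }x\in\mathcal U\text{ and }g\in\partial f_i(x).\tag{3.2}$$

*Let $0<\eta<2/L$ and $\delta>0$. There is $r>0$ such that every sequence*

$$x_{k+1}=x_k-\eta g_k,\qquad g_k\in\partial f_{i_k}(x_k),\qquad|x_0-x^*|<r,$$

*with arbitrary indices $i_k$, satisfies*

$$\sup_k|x_k-x^*|\le(1+\delta)|x_0-x^*|,\qquad\sum_{k\ge0}f_{i_k}(x_k)\le(1+\delta)\frac{|x_0-x^*|^2}{2\eta(2-\eta L)}.\tag{3.3}$$

*The sequence converges, and its limit is a zero of every $f_i$ that is used infinitely often.*

Condition (3.2) holds near $x^*$ if each $f_i$ is $L$-smooth there. For the square loss $f_i=\frac12(N_i-y_i)^2$ of a possibly nonsmooth network, it holds if the backpropagated gradients of the outputs $N_i$ have squared norm at most $L$.

*Proof.* Take $x^*=0$ and $s=|x_0|$. The case $s=0$ is trivial. Apply Lemma 3.1 with deterministic $G$.

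By (V1), and because $V$ is bounded away from zero outside every neighborhood of $0$, the set $\{V\le V(x_0)\}$ lies in $\overline B_{(1+\delta)s}\subset B_R$ when $s$ is small. By (3.1) and induction, the iterates stay in this set. This proves the first bound. Summing (3.1) gives

$$b\sum_kf_{i_k}(x_k)\log\frac1{f_{i_k}(x_k)}\le V(x_0)\le\frac{s^2}2\Big(\log\frac1s+C\Big).$$

By (2.1), $\partial f_i$ is the ordinary gradient almost everywhere. So (3.2) implies that $\sqrt{f_i}$ is $\sqrt{L/2}$-Lipschitz near $0$. Hence $\log(1/f_{i_k}(x_k))\ge2\log(1/s)-C$, and

$$\sum_kf_{i_k}(x_k)\le(1+o(1))\frac{s^2}{4b}\qquad\text{as }s\to0 .$$

Taking $b$ close to $\eta(1-\eta L/2)$ proves the second bound.

Finally, the first bound can be applied at any $z\in\mathcal U$ to the subfamily of functions that vanish at $z$. Thus every point of $\mathcal U$ is stable, and Lemma 3.2 gives convergence. ∎

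### 3.2 Convergence under noise of machine learning type

The next theorem does not require a finite sum, so it also applies to population losses and to injected noise.

**Theorem 3.4.** *Let $f\ge0$ be tame and $C^1$ on $\mathbb R^d$, with $\mathcal Z=\{f=0\}\ne\emptyset$. Let $(x_k)$ satisfy (1.1) with deterministic $x_0$ and $0<\eta<2/L$. Let $E$ be the event that $x_k$ converges to a point of $\mathcal Z$ and $\sum_kf(x_k)<\infty$.*

*(i) Almost surely, if $(x_k)$ has an accumulation point in $\mathcal Z$, then $E$ occurs.*

*(ii) For every $z\in\mathcal Z$ and $\varepsilon>0$, there is $r>0$ such that $|x_0-z|<r$ implies*
$$\mathbb P\big(E\text{ and }\sup\nolimits_k|x_k-z|\le\varepsilon\big)\ge1-\varepsilon .$$

*(iii) Suppose in addition that $G_k=\nabla f(x_k)+\sqrt{\nu f(x_k)}\,\xi_k$, where $\nu>0$ and $\xi_k$ is independent of $\mathcal F_k$, with a fixed law of full support. Then for every $x_0$, almost surely either $E$ occurs or $|x_k|\to\infty$. If $\langle x,\nabla f(x)\rangle\ge\eta Lf(x)$ outside a ball, then $\mathbb P(E)=1$.*

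*Proof.* Fix $z\in\mathcal Z$, and take $V$, $R$ and $b$ from Lemma 3.1. For $\varepsilon\le R$, let $\tau$ be the first time $j\ge k$ at which $|x_j-z|\ge\varepsilon$. By (3.1), the process

$$V(x_{j\wedge\tau})+b\sum_{k\le l<j\wedge\tau}f(x_l),\qquad j\ge k,$$

is a nonnegative supermartingale. Hence $\sum_lf(x_l)<\infty$ almost surely on $\{\tau=\infty\}$, and

$$\mathbb P(\tau<\infty\mid\mathcal F_k)\le\frac{V(x_k)}{\inf_{|x-z|\ge\varepsilon}V(x)}.\tag{3.4}$$

The right side tends to zero as $x_k\to z$.

Let $E_p$ be the event that $\sum_lf(x_l)<\infty$ and $\limsup_{j,l\to\infty}|x_j-x_l|\le2/p$. Then $E=\bigcap_pE_p$. By (3.4), each $z\in\mathcal Z$ is the center of a ball such that $\mathbb P(E_p\mid\mathcal F_k)\ge1/2$ whenever $x_k$ lies in that ball. Countably many of these balls cover $\mathcal Z$. Call their union $O_p$.

Lévy's zero–one law gives $\mathbb P(E_p\mid\mathcal F_k)\to\mathbf 1_{E_p}$. So $E_p$ occurs almost surely on the event that $x_k\in O_p$ infinitely often. This proves (i).

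On $\{\tau=\infty\}$, the iterates are bounded and $f(x_j)\to0$, so they accumulate in $\mathcal Z$. Thus (ii) follows from (i) and (3.4).

For (iii), fix $N$ and $p$. On the compact set $\overline B_N\setminus O_p$ we have $f>0$. The probability of moving from $x$ into $O_p$ in one step is therefore positive there. It is lower semicontinuous in $x$, so it has a positive minimum. Consequently $\mathbb P(E_p\mid\mathcal F_k)$ is bounded below whenever $|x_k|\le N$. Lévy's law again shows that $E_p$ occurs almost surely if $\overline B_N$ is visited infinitely often. This proves the dichotomy.

Under the last assumption, (1.1) gives $\mathbb E[|x_{k+1}|^2\mid\mathcal F_k]\le|x_k|^2$ outside the ball. Started at any time and stopped on entering the ball, $|x_k|^2$ is thus a nonnegative supermartingale. It converges, which excludes $|x_k|\to\infty$. ∎

### 3.3 Comparisons

We relate these results to the usual sampling schemes and to earlier theory.

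1. **Independent sampling.** Let $\Gamma$ be the second bound in (3.3), and let $f=\frac1m\sum_if_i$. For independent uniform indices, $\sum_k\mathbb Ef(x_k)\le\Gamma$. Hence $\min_{k<N}\mathbb Ef(x_k)\le\Gamma/N$, as for linear least squares. Minibatches are covered by taking the batch losses as the family $(f_i)$.

2. **Cyclic order and reshuffling.** Suppose that every window of $p$ steps contains every index. The Lipschitz bound on $\sqrt{f_i}$ and (3.2) give $\sqrt{f_i(x_k)}\le2\sum_{l=k}^{k+p-1}\sqrt{f_{i_l}(x_l)}$. Therefore $\sum_kf(x_k)\le4p^2\Gamma$ deterministically.

3. **Sharpness.** For $f_1(x)=Lx^2/2$, the sum in (3.3) equals the bound with $\delta=0$, and convergence fails at $\eta=2/L$. For $f_1(x)=x^{2q}$ with $q\ge2$, the loss decays like $k^{-q/(q-1)}$. So no rate $k^{-1-c}$ holds for the whole class.

4. **Smoothness cannot replace tameness.** The $C^\infty$ function $e^{-1/x^2}(2+\sin x^{-4})$ has critical points of positive loss arbitrarily close to its zero.

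5. **Results under PL.** When PL holds, [3, 7, 8] give linear rates and do not require tameness. Our theorems do not contain those results. They cover the singular minima, where linear rates are false in general.

## 4 Polyak Steps and Projections

The same potential controls methods whose step size depends on the loss, such as the stochastic Polyak method [27].

**Theorem 4.1.** *Let $f_1,\dots,f_m\ge0$ be tame on $\mathcal U$, with bounded generalized gradients and a common zero $x^*$. Let $0<\beta<2$, and consider*

$$x_{k+1}=x_k-\beta\frac{f_{i_k}(x_k)}{|g_k|^2}\,g_k,\qquad g_k\in\partial f_{i_k}(x_k),$$

*with no move when $f_{i_k}(x_k)=0$. If $x_0$ is close enough to $x^*$, then for any indices the iteration is well defined and converges. Its limit is a zero of every $f_i$ that is used infinitely often.*

*Proof.* Fix $z\in\mathcal U$. Apply Theorem 2.1 to the functions that vanish at $z$, with $\kappa\beta<2$. Let $f_i$ be one of them, and let $x$ be close to $z$ with $f_i(x)>0$. By (V2), every $g\in\partial f_i(x)$ is nonzero.

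Put $s=f_i(x)/|g|$. The gradients are bounded, so $s\ge cf_i(x)$ for some $c>0$. For the step $h=-\beta s\,g/|g|$, properties (V2) and (V3) give

$$V(x+h)-V(x)\le-s^2\Big[\beta\Big(1-\frac{\kappa\beta}2\Big)\log\frac1{f_i(x)}-C\Big]\le-c^2f_i(x)^2$$

in a sufficiently small ball around $z$. The sublevel sets of $V$ form a basis of neighborhoods of $z$, so $z$ is stable.

Taking $z=x^*$ shows that the iterates stay near $x^*$ and that $\sum_kf_{i_k}(x_k)^2<\infty$. Lemma 3.2 completes the proof. ∎

**Corollary 4.2.** *Let $A_1,\dots,A_m$ be closed definable sets with a common point $x^*$. Let $x_{k+1}$ be any nearest point to $x_k$ in $A_{i_k}$, with every index used infinitely often. If $x_0$ is close enough to $x^*$, then $x_k$ converges to a point of $\bigcap_iA_i$.*

*Proof.* Let $f_i=\operatorname{dist}(\cdot,A_i)$. On $A_i$, put $\partial f_i=\{0\}$. Off $A_i$, let $\partial f_i(x)$ consist of the vectors $(x-p)/|x-p|$, where $p$ is a nearest point.

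Take a cell decomposition compatible with $A_i$ on whose cells $f_i$ is $C^1$. Property (2.1) holds because $f_i-|\cdot-p|$ attains its maximum at $x$. The projection is the step of Theorem 4.1 with $\beta=1$. ∎

For two sets, earlier results give subsequential convergence in the semialgebraic case [28], and full convergence in the subanalytic case under an additional Hölder regularity assumption [29].

## 5 Concluding remarks

For tame losses, a variance bounded by a multiple of the loss is enough for local convergence with a constant step size, however singular the set of minimizers. The step-size threshold and the leading constant in the loss bound agree with those of linear least squares.

Two limitations remain. The radius in Theorem 3.3 comes from a cell decomposition, and we have no explicit estimate of it in terms of the network. The global statement in Theorem 3.4 requires noise of full support, which minibatch noise need not have, and it does not bound the time spent near spurious minima.

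## Appendix A: Subanalytic Geometry

Globally subanalytic sets form an o-minimal structure [30]. It contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations and projections, so closures, distance functions and derivatives of definable objects are definable.

For any $p$, finitely many definable sets and functions admit a common finite decomposition into $C^p$ cells on which the functions are $C^p$. A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.

We use the preparation theorem of Parusiński [21] and Lion and Rolin [31], in the simultaneous form stated in [32].

**Theorem A.1.** *Let $\mathcal G$ be a finite family of definable functions on $\mathbb R^n\times\mathbb R$. There is a finite partition into definable cells, each of which is either a graph $\{x\in A,\ y=\theta(x)\}$ or a band $\{x\in A,\ \alpha(x)<y<\beta(x)\}$, where $\alpha\equiv-\infty$ and $\beta\equiv+\infty$ are allowed. On each band there is a definable function $\theta(x)\ne y$ such that every $\varphi\in\mathcal G$ has the form*

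$$\varphi=c(x)\,|y-\theta(x)|^q\,U(b_1,\dots,b_N),\qquad b_j=c_j(x)\,|y-\theta(x)|^{q_j}.\tag{A.1}$$

*Here $c$ and the $c_j$ are definable, the exponents are rational, and the $b_j$ are bounded on the band. The function $U$ is analytic and positive on a neighborhood of the closure of the image of $(b_1,\dots,b_N)$.*

The next estimate is a standard consequence; compare [21, 22].

**Lemma A.2.** *For a finite definable family $\mathcal H$ on $\mathbb R^n$ with $n\ge1$, there are a closed definable set $Z$ of dimension less than $n$ and a constant $K$ such that, off $Z$, every $\varphi\in\mathcal H$ is $C^1$ and*

$$|\nabla\varphi|\le\frac{K|\varphi|}{\operatorname{dist}(\cdot,Z)} .$$

*Proof.* Apply Theorem A.1 with each coordinate in turn as the last variable. Let $Z$ be the closure of the union of the lower-dimensional cells, the graphs of all the functions $\theta$, and the sets where members of $\mathcal H$ fail to be $C^1$. Differentiating (A.1) gives $|\partial_y\varphi|\le K|\varphi|/|y-\theta(x)|$. The denominator is at least the distance to $Z$. ∎

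An $n$-dimensional *sheet* in $\mathbb R^d$, for $1\le n<d$, is a bounded set of the following form, up to a permutation of coordinates: the graph of a definable $C^3$ map $\Phi$ with bounded derivative on an open set $\Omega\subset\mathbb R^n$. A zero-dimensional sheet is a point.

Every bounded definable set of dimension $n<d$ is a finite union of such sheets and a definable set of smaller dimension. To see this, split its $n$-dimensional cells according to the coordinate $n$-plane onto which the tangent space projects with the largest absolute determinant. Decompose each piece again, with those coordinates listed first. The resulting $n$-dimensional cells are graphs, and Cramer's rule bounds their slopes.

**Lemma A.3.** *Let $S$ be an $n$-dimensional sheet and $\mathcal H$ a finite definable family. There are a constant $K$ and a compact definable set $W$ of dimension less than $n$, with $\overline S\setminus S\subset W\subset\overline S$, such that for $a\in S\setminus W$ and $0<\rho\le\operatorname{dist}(a,W)$:*

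*(i) Each $\varphi\in\mathcal H$ is $C^1$ on $S$ near $a$, and $|D_v\varphi(a)|\le K|\varphi(a)||v|/\rho$ for $v\in T_aS$.*

*(ii) On $B(a,\rho/K)$, the nearest point $\pi(x)\in\overline S$ is unique, lies in $S$, and is $C^2$, with $\|D\pi\|\le2$ and $\|D^2\pi\|\le K/\rho$.*

*Proof.* For $n=0$, take $W=\emptyset$. Otherwise apply Lemma A.2 to the functions $\varphi(u,\Phi(u))$ and to the entries of $D\Phi$ and $D^2\Phi$, all extended by zero. Enlarge $Z$ to contain $\partial\Omega$, and put $W=\overline S\cap(Z\times\mathbb R^{d-n})$.

For $a=(u,\Phi(u))$, follow the graph over a shortest segment from $u$ to $Z$. This shows that $\operatorname{dist}(a,W)\le K\operatorname{dist}(u,Z)$, and (i) follows.

Over a ball of radius proportional to $\rho$ around $u$, the set $\overline S$ is exactly the graph of $\Phi$, and $\|D^j\Phi\|\le K\rho^{1-j}$ for $j=1,2,3$. After dilation by $1/\rho$, it is a graph with uniform $C^3$ bounds. For $x$ in a uniform neighborhood of $a$, the function $u'\mapsto|x-(u',\Phi(u'))|^2$ is then uniformly strongly convex on a small ball that contains all its global minimizers. The implicit function theorem gives uniqueness and a uniform $C^2$ bound for $\pi$. Since $\|D\pi(a)\|\le1$, undoing the dilation gives (ii). ∎
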